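\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\begin{document}

\title{Short Proofs of Network and Timing Effects\\ in Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hann-Caruthers, Pan and Tamuz study agents on a network who receive bounded, informative, conditionally i.i.d.\ signals and choose when to take an irreversible action. They show that on the line, and on any undirected tree with finitely many branch points, the probability of eventually acting correctly is bounded away from one over all equilibria and discount factors. In symmetric equilibria on directed $d$-regular trees with $d\geq 2$, it tends to one as agents become patient. We give short, elementary proofs of both results, with explicit bounds. The first is an induction on a weighted error probability. The second uses a single majority-rule deviation.
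\end{abstract}

\section{Introduction}

A person who is considering an irreversible purchase can learn something by waiting to see whether her neighbors make it. If she is willing to wait long enough, will she end up choosing correctly? \citet*{HPT}, henceforth HPT, show that this depends on the network. With bounded signals, agents on a line err with a probability that no amount of patience removes. On a regular directed tree, where everyone observes at least two others, the error probability in symmetric equilibria vanishes as the discount factor $\delta$ tends to one.

We give a simpler proof of this contrast, which consists of their Theorems 1--3. Our assumptions are the same as theirs, and we use no earlier results. We do not treat their separate theorem on agents of high degree.

For the line and similar networks, HPT first describe the equilibrium dynamics: after the initial period, an agent adopts only immediately after a neighbor does. They then bound the Kullback--Leibler divergence of the product events that arise, and combine these bounds along the network. We need neither the description of the dynamics nor the divergence estimates. We instead score an agent's decision by a loss that weights a missed adoption more heavily than a mistaken one. With the right weight, the \emph{date} of a neighbor's adoption is of no use in reducing this loss, and a one-step inequality shows that passing information along a path cannot drive the loss to zero.

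For directed trees, HPT embed the problem in continuous time, analyze two families of deviations case by case, and make the gain uniform by semicontinuity and compactness. We use one deviation in the original game: toss a coin whose bias is your private belief, and follow the majority of the coin and two neighbors. Its payoff can be computed exactly, and the fact that it is unprofitable bounds the error probability by a constant times $(1-\delta)/\delta$.

\subsection{Related literature}

The model and the qualitative theorems are due to HPT, and we know of no proofs other than theirs. The closest earlier model is that of \citet{chamley}, in which the network is complete. We keep two ideas of HPT. One is to consider when an agent would adopt if a given neighbor never did, and to show that such an adoption is good news. Our Lemmas~\ref{lem:rational} and~\ref{lem:good} are versions of their Lemmas 3 and 5, and we prove them in full. The other is that in a symmetric equilibrium an agent cannot do better than the agents she observes.

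The latter is an improvement principle, of the kind used by \citet{BF} and \citet{ADLO}. \citet{KT} use majority rule as a benchmark for Bayesian agents who act repeatedly on directed trees. HPT also discuss it, in a two-layer example with symmetric binary signals, but their proof uses other deviations. What we add is that, once the signal is replaced by a suitable coin, majority rule works for every signal distribution and at all dates simultaneously.

Our argument for the line adapts the familiar cascade argument, in which a bounded signal cannot overturn strong evidence \citep{cover,BHW}. \citet{DOT} show that with bounded signals no protocol achieves learning when each agent passes one bit to the next. That result does not apply here, since an adoption time can carry many bits. Indeed, HPT construct non-equilibrium protocols on the line with arbitrarily small error. The weighted loss is what lets us treat an equilibrium adoption time as one bit.

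\section{Model}

The state $\theta$ is uniform on $\{H,L\}$. We write $\P_H,\P_L$ and $\E_H,\E_L$ for probabilities and expectations given the state, and $x\wedge y$ for $\min\{x,y\}$. There is a finite or countable set of agents. The \emph{type} $\omega_i$ of agent $i$ consists of her private signal and an independent randomization device, so mixed strategies are allowed. Types are i.i.d.\ given $\theta$.

Let $\pi_i=\P[\theta=H\mid\omega_i]$ be the private belief. Then $\lambda_i=\pi_i/(1-\pi_i)$ is the density of the law of $\omega_i$ under $\P_H$ with respect to its law under $\P_L$, and $\E_L[\lambda_i]=1$. Signals are bounded and informative: for some $\alpha>1$,
\[
  1/\alpha\leq\lambda_i\leq\alpha \quad\text{almost surely},
  \qquad\text{and}\qquad v:=\mathrm{Var}(\pi_i)>0 .
\]

Agent $i$ observes a finite set $N_i$ of neighbors. In each period $t=0,1,2,\ldots$ she sees their earlier actions and may irreversibly \emph{adopt}. Her strategy is thus a measurable map
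\[
  f_i\big(\omega_i,(t_k)_{k\in N_i}\big)\in\{0,1,\ldots,\infty\}
\]
from her type and her neighbors' adoption times to her own adoption time, such that whether $f_i=t$ depends on each $t_k$ only through $t_k\wedge t$. A strategy profile determines the adoption times $\tau_i$ period by period. The payoff of agent $i$ is $\delta^{\tau_i}$ in state $H$ and $-\delta^{\tau_i}$ in state $L$, where $\delta\in(0,1)$ and $\delta^\infty=0$. Equilibrium means Bayes--Nash equilibrium. The probability that $i$ is \emph{eventually correct} is
\[
  p_i=\tfrac12\P_H[\tau_i<\infty]+\tfrac12\P_L[\tau_i=\infty].
\]

A network is \emph{undirected} if observation is mutual. It is \emph{one-dimensional} if it is an undirected tree $G$ for which
\[
  M(G)=1+\sum_j\max\{0,\deg(j)-2\}
\]
is finite. The \emph{line}, with agents $\mathbb{Z}$ and $N_i=\{i-1,i+1\}$, has $M(G)=1$. The \emph{directed $d$-regular tree} is the infinite rooted tree in which every agent has $d$ children and observes only them. An equilibrium on this tree is \emph{symmetric} if all agents use the same strategy.

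\section{Results}

\subsection{Preliminary observations}

An agent can secure zero by never adopting, so she does not adopt on evidence that favors the low state.

\begin{lemma}\label{lem:rational}
Fix an equilibrium, an agent $j$ and a period $t<\infty$. If an event $E\subseteq\{\tau_j=t\}$ is determined by $\omega_j$ and $(\tau_k\wedge t)_{k\in N_j}$, then $\P_H[E]\geq\P_L[E]$.
\end{lemma}

To \emph{freeze} an agent is to replace her strategy by never adopting, leaving all types and all other strategies unchanged. For neighbors $i,j$ in an undirected tree, let $\tau_j^i$ be the adoption time of $j$ when $i$ is frozen. It is a function of the types on $j$'s side of the edge $\{i,j\}$ alone. These counterfactual adoptions are also good news.

\begin{lemma}\label{lem:good}
In every equilibrium on an undirected tree, $\P_H[\tau_j^i=t]\geq\P_L[\tau_j^i=t]$ for all neighbors $i,j$ and all $t<\infty$.
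\end{lemma}

\subsection{The probability of being eventually correct}

The following are Theorems 1--3 of HPT, with explicit constants.

\begin{theorem}\label{thm:line}
On the line, for every $\delta$, every equilibrium and every agent $i$,
\[
  p_i\leq 1-\tfrac12\alpha^{-5}.
\]
\end{theorem}

This is a special case of the next result.

\begin{theorem}\label{thm:one}
On a one-dimensional network $G$, for every $\delta$, every equilibrium and every agent $i$,
\[
  p_i\leq 1-\tfrac12\alpha^{-3M(G)-2}.
\]
\end{theorem}

The exponent here is linear in $M(G)$. The one given by HPT's proof grows factorially.

\begin{theorem}\label{thm:tree}
On the directed $d$-regular tree with $d\geq2$, for every $\delta$, every symmetric equilibrium and every agent $i$,
\[
  p_i\geq 1-\frac{1-\delta}{8v\delta}.
\]
In particular, $p_i\to1$ as $\delta\to1$, uniformly over symmetric equilibria.
\end{theorem}

The next two sections explain the ideas. Complete proofs are in the appendix.

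\section{Equilibria on the line}

Think of an event $A$ as a test that announces the high state when $A$ occurs, and define its \emph{risk} by
\[
  R(A)=\P_L[A]+\alpha\,\P_H[A^c].
\]
This is only an accounting device, and the agents do not try to minimize it. A statistician who did would announce $H$ whenever the odds of $H$ were at least $1/\alpha$.

Suppose that she observes one agent and one fresh private signal. If the agent adopts, then whatever the date, the odds are at least $1$ before the signal and at least $1/\alpha$ after it. She therefore announces $H$, and has no use for the date. If the agent does not adopt, the signal can matter only when non-adoption is weak evidence, and in that case the risk remains large. This is part (ii) of the next lemma. Part (i) is a standard bound for independent experiments, which we use at branch points.

\begin{lemma}\label{lem:step}
Let $d,n\geq0$. Let a type $\omega$ and random variables $Y_1,\ldots,Y_d\in\{0,\ldots,n\}$ be independent given $\theta$, and suppose that $\P_H[Y_k=t]\geq\P_L[Y_k=t]$ for all $k$ and all $t<n$. Put $A_k=\{Y_k<n\}$. Then every event $A$ determined by $(\omega,Y_1,\ldots,Y_d)$ satisfies
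\begin{enumerate}
\item[(i)] $R(A)\geq\prod_{k=1}^d\big(R(A_k)/\alpha\big)$, where the empty product is $1$;
\item[(ii)] $R(A)\geq\min\{R(A_1),1/\alpha\}$, if $d=1$.
\end{enumerate}
\end{lemma}

To prove Theorem~\ref{thm:one} we root the network at $i$ and apply the lemma at each vertex, moving toward the root. By (ii), a path of any length cannot lower the risk below the smaller of $1/\alpha$ and the risk that entered it. By (i), the branch points lower it by an amount controlled by $M(G)$.

\section{Equilibria on regular directed trees}

Let an agent toss a coin that lands heads with probability $\pi_i$. However asymmetric her signal is, the coin is a symmetric binary signal. Indeed, since $\E[\pi_i]=1/2$,
\begin{equation}\label{eq:coin}
\begin{aligned}
  \P_H[\text{heads}]&=2\,\E[\pi_i^2]=\tfrac12+2v,\\
  \P_L[\text{heads}]&=2\,\E[\pi_i(1-\pi_i)]=\tfrac12-2v.
\end{aligned}
\end{equation}
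She watches two of her children. On heads she adopts once either of them has adopted, and on tails once both have. Her action is then the majority vote of the coin and the two children's actions in the previous period. This majority never switches back from adoption, so the rule respects irreversibility.

Compare this with copying one of the two children at random, which earns $\delta$ times the equilibrium payoff. The rules differ only when the children disagree, and then the coin picks the correct child with probability $1/2+2v$ rather than $1/2$, in both states. The children are conditionally independent, so they disagree often enough that the payoff is multiplied by at least $1+8v(1-p_i)$. In equilibrium this factor cannot exceed $1/\delta$, which is Theorem~\ref{thm:tree}.

\section{Conclusion}

The proof of Theorem~\ref{thm:one} uses equilibrium only through Lemma~\ref{lem:rational}. The bound therefore holds for every profile in which no agent adopts while believing the low state to be more likely, however agents time their decisions or break ties.\footnote{Ties do matter for the dynamics. Take two agents who observe each other and have symmetric binary signals. Let high types adopt in period $0$, and let a low type adopt in period $2$ if the other agent adopted in period $0$, and never otherwise. This is an equilibrium, as neither type could do better even knowing both signals from the start. Yet the period $2$ adoption follows no period $1$ adoption. So the description of the dynamics in Proposition 1 of HPT needs a tie-breaking convention. Our argument needs none.} The proof of Theorem~\ref{thm:tree} does not use boundedness of the signals. Both proofs rely on the conditional independence that trees provide, and the second also relies on children not observing their parent. They do not settle HPT's questions about the ladder and undirected regular trees.

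\appendix

\section{Preliminary observations}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
In period $t$ agent $j$ knows whether $E$ has occurred. She can therefore deviate by never adopting on $E$ and behaving as before elsewhere. This changes her expected payoff by $\frac12\delta^t(\P_L[E]-\P_H[E])$, which cannot be positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We first note that
\begin{equation}\label{eq:split}
  \{\tau_j=t,\ \tau_i\geq t\}=\{\tau_j^i=t\}\cap\{\tau_i^j\geq t\}.
\end{equation}
To see this, let $\sigma=\tau_i\wedge\tau_j$. Freezing either agent changes nothing before period $\sigma$, and in period $\sigma$ it can change only that agent's own action. Hence $\tau_j^i\wedge\tau_i^j=\sigma$, and $\tau_j^i=\sigma$ if and only if $\tau_j=\sigma$. Both sides of \eqref{eq:split} thus say that $\tau_j=\sigma=t$.

We now show by induction on $t$ that, for all neighbors $i,j$ and every measurable set $B$ of types,
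\begin{equation}\label{eq:good}
  \P_H[\omega_j\in B,\ \tau_j^i=t]\geq\P_L[\omega_j\in B,\ \tau_j^i=t].
\end{equation}
Assume this for all periods before $t$, which is no assumption when $t=0$. Let $q_\theta=\P_\theta[\tau_i^j\geq t]$. Exchange $i$ and $j$ in the hypothesis and sum it over the periods before $t$. Taking $B$ to be the set of all types gives $q_H\leq q_L$. Taking $B=\{\lambda_i<1\}$ gives
\[
  \P_L[\lambda_i<1,\ \tau_i^j<t]\leq\P_H[\lambda_i<1]<\P_L[\lambda_i<1],
\]
where the last inequality holds because signals are informative. Hence $q_L>0$.

Apply Lemma~\ref{lem:rational} to $E=\{\omega_j\in B,\ \tau_j=t,\ \tau_i\geq t\}$. The variables $(\omega_j,\tau_j^i)$ and $\tau_i^j$ depend on opposite sides of the edge $\{i,j\}$, so they are independent given $\theta$. By \eqref{eq:split},
\[
  q_H\,\P_H[\omega_j\in B,\ \tau_j^i=t]\geq q_L\,\P_L[\omega_j\in B,\ \tau_j^i=t].
\]
Since $q_H\leq q_L$ and $q_L>0$, this implies \eqref{eq:good}.
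\end{proof}

\section{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Let $h_k$ and $\ell_k$ be the probability mass functions of $Y_k$ in states $H$ and $L$. Let $h=\prod_kh_k$ and $\ell=\prod_k\ell_k$ be those of $(Y_1,\ldots,Y_d)$, and let $\lambda$ be the likelihood ratio of $\omega$. Integrate over $\omega$ with respect to its law in state $L$. A realization $(\omega,y)$ then contributes $\ell(y)$ to the risk if it lies in $A$, and $\alpha\lambda h(y)$ otherwise. Thus
\begin{equation}\label{eq:bayes}
  R(A)\geq\sum_y\E_L\big[\min\{\ell(y),\ \alpha\lambda h(y)\}\big].
\end{equation}

(i) Since $\alpha\lambda\geq1$, and a minimum of products is at least the product of the minima,
\[
  R(A)\geq\sum_y\min\{\ell(y),h(y)\}\geq\prod_{k=1}^d\sum_{t=0}^n\min\{\ell_k(t),h_k(t)\}.
\]
We have $\ell_k(t)\leq h_k(t)$ for $t<n$, and therefore $h_k(n)\leq\ell_k(n)$. So the $k$th factor equals $\P_L[A_k]+\P_H[A_k^c]$, which is at least $R(A_k)/\alpha$.

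(ii) Let $d=1$. For $y<n$ the minimum in \eqref{eq:bayes} is $\ell(y)$, so these terms sum to $1-\ell(n)$. For $y=n$ the minimum is at least $\lambda\min\{\ell(n)/\alpha,\ \alpha h(n)\}$, since $\lambda\leq\alpha$. As $\E_L[\lambda]=1$,
\[
  R(A)\geq 1-\ell(n)+\min\{\ell(n)/\alpha,\ \alpha h(n)\}\geq\min\{1/\alpha,\ R(A_1)\}.\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:line} and~\ref{thm:one}}

\begin{proof}
Root $G$ at $i$. Let $X_i=\tau_i$, and for $j\neq i$ let $X_j$ be the adoption time of $j$ when her parent is frozen. Each $X_j$ is a function of the types of $j$ and her descendants.

In the play that defines $X_j$, freezing $j$ as well would change nothing that she sees until she adopts. With $j$ frozen, each of her children $k$ adopts at time $X_k$. Therefore
\begin{equation}\label{eq:rec}
  X_j=f_j\big(\omega_j,\ (X_k)_{k\text{ child of }j},\ \infty\big),
\end{equation}
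where the last entry is the parent's adoption time and is omitted for $j=i$.

Fix $T\geq1$ and consider the finite rooted tree of agents within distance $T$ of $i$. For $j$ in this tree, let $|j|$ be her distance from $i$, let $m_j\geq1$ be the number of leaves (childless vertices) in her subtree, and let
\[
  A_j=\{X_j<T-|j|\}.
\]
If $|j|<T$, put $n=T-|j|-1$. By \eqref{eq:rec}, $A_j$ is determined by $\omega_j$ and the variables $Y_k=X_k\wedge n$ of her children. These are independent given $\theta$, and $\{Y_k<n\}=A_k$. By Lemma~\ref{lem:good} they satisfy the hypothesis of Lemma~\ref{lem:step}.

We show by induction from the leaves that
\[
  R(A_j)\geq\alpha^{2-3m_j}.
\]
If $|j|=T$, then $A_j$ is empty and $R(A_j)=\alpha$. Otherwise, let $j$ have $d$ children. If $d=0$, part (i) of Lemma~\ref{lem:step} gives $R(A_j)\geq1$. If $d=1$, the child $k$ has $m_k=m_j$, and the claim follows from part (ii) because $1/\alpha\geq\alpha^{2-3m_j}$. If $d\geq2$, part (i) gives
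\[
  R(A_j)\geq\prod_k\alpha^{1-3m_k}=\alpha^{d-3m_j}\geq\alpha^{2-3m_j}.
\]

A finite rooted tree in which vertex $j$ has $d_j$ children has $1+\sum_j\max\{0,d_j-1\}$ leaves. Here $d_i=\deg(i)$ and $d_j\leq\deg(j)-1$ for $j\neq i$, so $m_i\leq M(G)+1$. Hence
\[
  \P_L[\tau_i<T]+\P_H[\tau_i\geq T]\geq R(A_i)/\alpha\geq\alpha^{-3M(G)-2}.
\]
As $T\to\infty$ the left side tends to $2(1-p_i)$. This proves Theorem~\ref{thm:one}, and Theorem~\ref{thm:line} follows since the line has $M(G)=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
In a symmetric equilibrium each $\tau_j$ is the same function of the types in the subtree of $j$. So $p=p_j$ and
\[
  x_t=\P_H[\tau_j\leq t],\qquad y_t=\P_L[\tau_j\leq t],\qquad D_t=x_t-y_t
\]
do not depend on $j$. By Lemma~\ref{lem:rational}, $D_t$ is nonnegative and nondecreasing. Its limit is $2p-1$, so $1-D_t\geq2(1-p)$. Since $\delta^\tau=(1-\delta)\sum_{t\geq\tau}\delta^t$, every agent's expected payoff is
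\[
  u=\frac{1-\delta}{2}\sum_{t\geq0}\delta^tD_t.
\]
We have $u>0$, because adopting at once if $\pi_j>1/2$ and never otherwise has a positive expected payoff.

Let $1$ and $2$ be two children of $i$. Their adoption times do not depend on the strategy of $i$, and $\tau_1,\tau_2,\omega_i$ are independent given $\theta$. Let $i$ deviate by tossing a coin with probability $\pi_i$ of heads and adopting at time
\[
  \tau'=\begin{cases}1+\min\{\tau_1,\tau_2\}&\text{on heads},\\ 1+\max\{\tau_1,\tau_2\}&\text{on tails}.\end{cases}
\]
This is a mixture of feasible pure strategies, so its expected payoff $u'$ is at most $u$. By \eqref{eq:coin},
\begin{align*}
  \P_H[\tau'\leq t+1]&=x_t^2+2x_t(1-x_t)\big(\tfrac12+2v\big)=x_t+4v\,x_t(1-x_t),\\
  \P_L[\tau'\leq t+1]&=y_t^2+2y_t(1-y_t)\big(\tfrac12-2v\big)=y_t-4v\,y_t(1-y_t).
\end{align*}
Since $x_t\geq D_t$ and $1-y_t\geq D_t$,
\[
  x_t(1-x_t)+y_t(1-y_t)\geq D_t(1-x_t+y_t)=D_t(1-D_t)\geq2(1-p)D_t .
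\]
Therefore
\begin{align*}
  u\geq u'&=\frac{1-\delta}{2}\sum_{t\geq0}\delta^{t+1}\big(\P_H[\tau'\leq t+1]-\P_L[\tau'\leq t+1]\big)\\
  &\geq\delta\big(1+8v(1-p)\big)\,u .
\end{align*}
Dividing by $u$ gives $1-p\leq(1-\delta)/(8v\delta)$.
\end{proof}

\end{document}
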